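# A Two-Pivot Spiral Search for Smart Evaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaders of speed at most $V_T$ start at unknown points of a disk of radius $R_0$. They are sought by a line sensor of length $2r\le R_0$ whose midpoint has speed at most $V_s$. Francos and Bruckstein showed that spiral sweeps confine the evaders at a critical speed near $\pi R_0V_T/r$, and detect them all at higher speeds, subject to an end-game condition. We give a short proof of this result, with a smaller critical speed. It uses a single spiral whose pivot is changed after every half turn, and rests on one lemma about nested disks. Both the critical speed and the search time have closed forms. Our end game assumes $V_s\ge12V_T$, which is weaker than the earlier condition and automatic when $R_0\ge4r$. The critical speed is within $5V_T$ of the best possible.

## 1 Introduction

The purpose of this paper is to simplify the proof that a spiralling line formation can find every smart evader in a disk. The formation acts as one sensor, a closed segment of length $2r$ that moves continuously in the plane. As in [1], only the speed of its midpoint is limited, by $V_s>V_T$. An evader follows any path of speed at most $V_T$ that starts in the disk of radius $R_0\ge 2r$ about the origin. It is detected when it touches the sensor, and until then we call it a *survivor*. The possible positions of survivors form the *evader region*.

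There are two tasks. *Confinement* keeps the size of the evader region bounded forever, and *complete detection* empties it. A protocol is judged by the *critical speed* at which it guarantees confinement, and by its search time at higher speeds.

The main result of Francos and Bruckstein [1] is that spiral sweeps accomplish both tasks. They give two protocols, with critical speeds defined by (3) and (4) below. Complete detection requires a speed above the critical one, together with the end-game condition (5). The better of the two protocols uses an overshoot angle that changes in every cycle, inward moves between cycles, and a "most dangerous point" argument adapted from [2]. Its critical speed and search time are computed numerically.

**Contributions.**

- We prove confinement at an explicit speed $V_c$, and complete detection in explicit time when $V_s>V_c$ and $V_s\ge12V_T$ (Theorem 2). No overshoot angles, moves between cycles or root finding are needed.
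- We show that $V_c$ is below both critical speeds of [1], and that the end-game condition of [1] implies $V_s>12V_T$ (Proposition 1). So every case of the earlier result is covered.
- We recover the confinement guarantees of the two protocols of [1] themselves, with a correction to one recurrence (Section 5).
- We prove that confinement is impossible below the speed $\pi(R_0-r)V_T/r$ (Theorem 1). The benchmark that [1] quotes from [2] is the slightly larger $V_{LB}=\pi R_0V_T/r$. We neither use nor prove that bound, for reasons given in Section 3.

**Comparison To Related Research**

Following an expanding circle along a logarithmic spiral is a classical device of search theory; see [3]. McGee and Hedrick [4] combine spiral and straight pieces for a disk sensor. The closest work to ours is [1]. From it we take the spiral motion, the idea of moving the center by $r$, and the plan of ending with a turn about the inner tip followed by a straight sweep. The new step is to move the center after every half turn, with an invariant that justifies doing so. The resulting curve is a relative of the draughtsman's two-center spiral.

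The overshoot method also appears, for several sweepers, in [5]. In [6] overshoot is avoided by using pairs of sweepers that move in opposite directions. For patrols in a corridor, Boergens [7] uses barriers that advance at the evader's speed, much as our disks do.

## 2 Spiral Sweep Protocols

Choose the unit of time so that $V_T=1$, and put
$$V=V_s/V_T,\qquad w=\sqrt{V^2-1},\qquad c=e^{\pi/w}.$$
To restore units, multiply speeds by $V_T$ and divide times by $V_T$. Write $B(O,\rho)$ for the closed disk with center $O$ and radius $\rho$. We use one fact about evaders: *an evader cannot leave a disk whose center is fixed and whose radius grows at unit rate.*

In a *spiral* about a *pivot* $O$, the sensor lies on a ray from $O$ that turns counterclockwise. The distance from $O$ to the midpoint is the *arm*. We measure time from the start of the spiral, and angles from the initial direction $u$ of the ray, where $|u|=1$. If the initial arm is $a\ge r$, then at time $t$ the arm is $a+t$ and the ray has angle
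$$\theta(t)=w\ln(1+t/a).\tag{1}$$
The midpoint has radial speed $1$ and transverse speed $w$, hence speed $V$. A half turn multiplies the arm by $c$.

The sensor spans the annulus $D_{\rm out}\setminus D_{\rm in}$, where
$$D_{\rm out}(t)=B(O,a+r+t),\qquad D_{\rm in}(t)=B(O,a-r+t).$$
Suppose that all survivors lie in $D_{\rm out}$ when the spiral starts. A survivor that is outside $D_{\rm in}$ at time $t$ has been in the annulus throughout $[0,t]$, so it has a continuous polar angle $\varphi$ about $O$. Since it has not been detected, $\varphi-\theta$ is never a multiple of $2\pi$. We may therefore choose $\varphi$ so that
$$0<\varphi(0)<2\pi,\qquad \varphi>\theta\ \text{ on }[0,t].\tag{2}$$

For comparison we record the hypotheses of [1]. The critical speed of its *drifting* protocol is given by equality in
$$(R_0-r)(c^2-1)\le r.\tag{3}$$
The critical speed of its *improved* protocol is given by equality in
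$$(R_0-r)\left(e^{(2\pi+\beta_0)/w}-1\right)\le d,\quad\text{where}\quad d=\frac{2rV}{V+1},\quad \beta_0=\arcsin\frac{d}{R_0-2r}.\tag{4}$$
The end games of both protocols require
$$r-R_f>\frac{(3V-1)R_f}{(V-1)^2},\quad\text{where}\quad R_f=b+\frac{r+b/2}{V+1},\quad b=(c^2-1)r.\tag{5}$$

**Paper Organization.** Section 3 gives the lower bound. Section 4, which is independent of it, proves the main theorem. Section 5 compares the theorem with (3)–(5) and revisits the protocols of [1].

## 3 A Universal Bound on Cleaning Rate

We compare the growth of the evader region with the area that the sensor can remove. This idea is taken from [2], and we claim no novelty for it.

Write $|F|$ for area and $U$ for the closed unit disk. The Brunn–Minkowski inequality [8] gives
$$|F+hU|\ge|F|+2h\sqrt{\pi|F|}+\pi h^2$$
for $h>0$ and every nonempty bounded measurable $F$ such that $F+hU$ is measurable.

**Theorem 1.** *If $V<\pi(R_0-r)/r$, then under every protocol the area of the evader region is unbounded.*

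*Proof.* Choose $h>0$ so small that $\rho=r+(V+1)h$ satisfies $\varepsilon:=\pi R_0-\pi\rho-\rho V>0$. Let $S_k$ be the closed disk of radius $\rho$ about the sensor's midpoint at time $kh$. An evader outside $S_k$ at that time cannot be detected during $[kh,(k+1)h]$. Hence the open sets
$$E_0=\operatorname{int}B(0,R_0)\setminus S_0,\qquad E_{k+1}=(E_k+hU)\setminus S_{k+1}$$
lie in the evader region at the corresponding times.

Put $F_k=E_k\cup S_k$. The set $F_k+hU$ is covered by $F_{k+1}$, $(S_k+hU)\setminus S_k$ and $S_k\setminus S_{k+1}$. The last two sets have areas $2\pi\rho h+\pi h^2$ and at most $2\rho Vh$. Therefore
$$|F_{k+1}|\ge|F_k|+2h\left(\sqrt{\pi|F_k|}-\pi\rho-\rho V\right).$$
By induction $|F_k|\ge\pi R_0^2+2kh\varepsilon$, so $|E_k|=|F_k|-\pi\rho^2\to\infty$. ∎

The bound $V_{LB}$ is stated in [1, 2] with no restriction on $R_0$ or on the turning rate, and in that generality it fails. For $R_0<r$, keep the midpoint at the origin and rotate the sensor once in every interval of length $\delta=\min(R_0,r-R_0)$. An evader that ends a rotation farther than $\delta$ from the origin has changed its polar angle by less than $\pi/2$ during it, and so has been detected. This is confinement at speed zero. Section 5 shows that area alone cannot give $V_{LB}$ for large regions either. We do not decide whether $V_{LB}$ is a lower bound for disks with $R_0\ge2r$.

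## 4 The Two-Pivot Spiral Sweep Protocol

As in [1], the sensor starts on a radius of the initial disk, with its outer tip on the boundary. The pivot is the origin and the arm is $R_0-r$. The protocol has three steps.

1. Make a half turn.
2. While the arm exceeds $r$, make a half turn and then move the pivot a distance $r$ toward the sensor.
3. Perform the end game of Section 4.1.

Moving the pivot takes no time and does not move the sensor. It only selects the next spiral.

**Theorem 2.** *Let $R_0\ge2r$, and put*
$$V_c=\sqrt{1+\frac{\pi^2}{\ln^2c_*}},\qquad c_*=\frac12\left(1+\sqrt{\frac{R_0+3r}{R_0-r}}\right).$$

*(i) At $V=V_c$ the protocol confines the evaders. The same bounding region recurs after every full turn of step 2, and all survivors stay in $B(0,R_0+3r)$ forever. A faster formation can do the same by moving at speed $V_c$.*

*(ii) If $V>V_c$, step 2 ends after $N$ half turns with arm $a_N$, where*
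$$N=\left\lceil\frac w\pi\ln\frac{a_*-r}{a_*-a_0}\right\rceil,\qquad a_N=a_*-c^N(a_*-a_0),\qquad a_0=c(R_0-r),\qquad a_*=\frac r{c-1}.$$
*If also $V\ge12$, every evader is detected by time*
$$T_{\rm total}=a_N+(N+c^2)r-R_0+\frac{(2c^2-1)r}{V-1}.$$

The speed $V_c$ increases with $R_0/r$ and exceeds $13$ at $R_0=4r$. So the assumption $V\ge12$ is automatic for $R_0\ge4r$.

The proof uses two more growing disks,
$$D^{\pm}(t)=B(O\pm ru,\ a+t).$$
Each contains $D_{\rm in}$, lies in $D_{\rm out}$, and is tangent to both. Looking along the line through $O$ in direction $u$, we see the following.

> $(*)$ The points of the annulus at angle $0$ (mod $2\pi$) lie in $D^+$ and outside $D^-$. The points of the annulus at angle $\pi$ lie in $D^-$.

Call the formation *ready with arm $a$* if every survivor lies either in $D^-(0)$ or in the half of $D_{\rm out}(0)$ with polar angles in $[0,\pi]$. This is the half about to be swept. The definition makes sense for every $a>0$.

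**Lemma 1.** *Let a spiral start with arm $a\ge r$, and consider a survivor at a time $t$ with $\theta(t)\ge\pi$.*

*(a) If all survivors started in $D_{\rm out}$, then this survivor lies in $D^+$, or it lies in $D_{\rm out}$ with $\theta(t)<\varphi(t)<2\pi$.*

*(b) If the formation started ready, then this survivor lies in $D_{\rm in}$, or it lies in $D^-$ with $\theta(t)<\varphi(t)<2\pi$.*

*Proof.* (a) A survivor outside $D^+$ has been outside $D^+\supset D_{\rm in}$ all along. So (2) applies, and by $(*)$ its angle has never reached $2\pi$.

(b) For a survivor outside $D_{\rm in}$, (2) gives $\varphi(t)>\theta(t)\ge\pi$. Consider the first moment at which $\varphi\ge\pi$. At that moment either $\varphi=\pi$, or the spiral is just starting and $\pi<\varphi<2\pi$. The survivor is then in $D^-$, by $(*)$ in the first case and by readiness in the second. It stays in $D^-$, so by $(*)$ its angle never reaches $2\pi$. ∎

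*Proof of Theorem 2.* After step 1 the sensor points in direction $-u$, so the old $D^+$ is the new $D^-$. Lemma 1(a) with $\theta=\pi$ says that the formation is ready with arm $a_0=c(R_0-r)>r$.

Suppose it is ready with arm $a_k>r$ and performs one round of step 2. The new pivot is $O-ru$, the new direction is $-u$, and the new arm is
$$a_{k+1}=ca_k-r.$$
The new $D_{\rm out}$ is $B(O-ru,ca_k)$, which is the old $D^-$. The new $D^-$ is $B(O,ca_k-r)$, which is the old $D_{\rm in}$. So Lemma 1(b) with $\theta=\pi$ says that the formation is ready again.

The recurrence has the solution $a_k=a_*-c^k(a_*-a_0)$. Moreover,
$$a_0\le a_*\iff c(c-1)(R_0-r)\le r\iff c\le c_*\iff V\ge V_c,\tag{6}$$
and equality in one of these means equality in all.

If $V=V_c$, then $a_k=a_0=R_0-r+r/c<R_0$ for all $k$. Successive moves of the pivot are opposite, so it alternates between the origin and one point at distance $r$. The configuration therefore repeats after every full turn. The radius of $D_{\rm out}$ never exceeds $ca_0+r=a_0+2r$, which proves (i).

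If $V>V_c$, the arms decrease, and $N$ is the first index with $a_N\le r$. Note that $a_N>(c-1)r>0$. The arm starts at $R_0-r$, grows at unit rate, and drops by $r$ exactly $N$ times. Steps 1 and 2 therefore take time
$$T_{\rm spiral}=a_N-(R_0-r)+Nr.$$

### 4.1 The End Game

The formation is now ready with arm $a_N\le r$. In terms of the sensor's midpoint $M$, the two disks in the definition of readiness are $B(M-au,a+r)$ and $B(M-(a+r)u,a)$. Both grow with $a$ when the sensor is held fixed. So the formation is also ready with arm $r$, that is, with the pivot $O$ at its inner tip.

Make one full turn about this pivot, which takes time $b=(c^2-1)r$. By Lemma 1(b) with $\theta=2\pi$, all survivors then lie in $D_{\rm in}=B(O,b)$. The midpoint is at distance $r+b$ from $O$.

Restart the clock, and drive the midpoint straight through $O$ at speed $V$. It meets the near and far sides of the growing disk $B(O,b+t)$ at the times
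$$t_1=\frac r{V+1},\qquad t_2=\frac{r+2b}{V-1}.$$
During $[0,t_1]$ turn the sensor perpendicular to its motion, and keep it so. By the intermediate value theorem, every remaining evader lies on the sensor's line at some time in $[t_1,t_2]$. It is then within $b+t_2$ of the midpoint.

For $V\ge12$ we have $c^2\le e^{2\pi/\sqrt{143}}<1.7$. Hence $b+t_2<0.7r+2.4r/11<r$, and the evader is detected. The total time is $T_{\rm spiral}+b+t_2=T_{\rm total}$, which proves (ii). ∎

## 5 Comparison of Line Formation Sweep Protocols

We first check that Theorem 2 covers the whole range of parameters treated in [1].

**Proposition 1.** *Each of (3) and (4) implies $V>V_c$. Condition (5) implies $V>12$.*

*Proof.* Put $a=R_0-r$. By (6), the first claim amounts to $ac(c-1)<r$. This is immediate from (3).

Assume (4), and put $s=1/w$. Since $a\beta_0\ge d$ and $c^2e^{\beta_0s}\ge c^2+\beta_0s$, we get $a(c^2-1)\le d(1-s)$. Thus $s<1$, and so $1/V>s/\sqrt2$. Also $2c/(c+1)=1+\tanh(\pi s/2)\le1+\pi s/2$. Hence
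$$ac(c-1)=a(c^2-1)\frac c{c+1}\le r\,\frac{(1-s)(1+\pi s/2)}{1+1/V}<r\,\frac{1+(\pi/2-1)s}{1+s/\sqrt2}<r.$$

Condition (5) can be written as $r>R_fV(V+1)/(V-1)^2$. For $1<V\le12$ we have $b>0.69r$ and $R_f>0.79r$. The right side then exceeds $0.79r\cdot156/121>r$, so (5) fails. ∎

**The drifting protocol.** Start from a disk of radius $R_i\ge2r$, with arm $R_i-r$, and make a full turn. By Lemma 1(a) all survivors lie in $D^+$, and the outer tip is on its boundary. So the center moves by $r$, and $R_{i+1}=c^2(R_i-r)$, as found in [1]. The inequality $R_1\le R_0$ is exactly (3). With $R_*=c^2r/(c^2-1)$ we get $R_n=R_*-c^{2n}(R_*-R_0)$, and $n$ sweeps take time $R_n-R_0+nr$.

**The improved protocol.** Start from a disk of radius $R>2r$, with arm $R-r$, and spiral through the angle $2\pi+\beta$, where $0<\beta\le\pi/2$. Suppose that the duration $\tau$ of this sweep is at most $(R-2r)\sin\beta$. A survivor outside $D_{\rm in}$ started farther than $R-2r$ from the pivot and moved at most $\tau$. Its angle has thus changed by less than $\beta$, contradicting (2).

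So all survivors lie in $D_{\rm in}$, whose boundary is at distance $2r$ from the outer tip. Moving inward closes this gap in time $2r/(V+1)$ and leaves a disk of radius
$$R'=R+\tau-d.$$
For $R=R_0$ and $\beta=\beta_0$, the hypothesis on $\tau$ is exactly (4), and it gives $R'\le R_0$. This is the confinement to the original disk asserted in [1].

The time calculation in [1] allots only $(2r-\tau)/(V+1)$ to the inward move. It therefore understates both $R'$ and the cycle time by $\tau/(V+1)$, and we do not reproduce those times.

**Numerical values.** For $R_0=100$, $r=10$ and $V_T=1$, Theorem 2 compares with the values reported in [1] as follows. We claim the comparison of times only for these examples.

| Protocol | Critical speed | Time at $V_s=34.4294$ | Time at $V_s=60.6435$ |
|---|---|---|---|
| Drifting [1] | 59.64 | below critical speed | 302.71 |
| Improved [1] | 33.43 | 227.45 | not stated |
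| Two-pivot | 32.69 | 225.05 | 46.44 |

**Distance from the optimum.** The value $c=1+r/R_0$ satisfies (6) strictly. Using $\ln(1+x)>2x/(2+x)$ for $x>0$, we get $\ln c_*>r/(R_0+r/2)$. Since $R_0\ge 2r$, it follows that
$$V_c<\sqrt{1+(V_{LB}+\pi/2)^2}<V_{LB}+1.64.$$
By Theorem 1, confinement needs speed at least $V_{LB}-\pi$. So $V_c$ is within $5V_T$ of the best possible critical speed.

Finally, the region in the definition of readiness has area $\pi\tilde R^2$, where $\tilde R^2=(a+r/2)^2+r^2/4$. For $a>r$, step 2 confines this whole region when $c=1+r/a$. The corresponding speed satisfies
$$V^2<1+\pi^2(a/r+1/2)^2<(\pi\tilde R/r)^2.$$
Thus no argument that uses only the area of the initial region can establish $V_{LB}$ exactly.

## 6 Conclusions

When the pivot is moved after every half turn, two of the disks used in one half turn are the disks needed for the next. This reduces the analysis of the spiral phase to Lemma 1 and the recurrence $a_{k+1}=ca_k-r$. For $R_0\ge2r$ it yields confinement at a speed below both critical speeds of [1]. It also yields complete detection, in closed-form time, at every higher speed that is at least $12V_T$. The optimal critical speed lies between $V_{LB}-\pi V_T$ and $V_{LB}+1.64V_T$; its exact value is not determined here.
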